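# Virtual Underactuation of Lagrangian Latent Controllers: A Controllability Dichotomy and Latent-Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent controller for a mechanical system with $n$ degrees of freedom computes $d\ll n$ torques and applies them through the transposed Jacobian of an encoder. We determine how much control this virtual underactuation removes when the latent torques may be arbitrarily large.

For an analytic inertia and an analytic encoder satisfying a growth condition, which is automatic on compact configuration spaces, we prove a dichotomy. Either the encoder factors locally through a dimension-reducing Riemannian submersion, or the system can be steered exactly between almost any two states in any prescribed time, whatever its potential and viscous damping. On a compact configuration space, a generic scalar encoder already steers in this way, and an analogous dichotomy holds for physical underactuation.

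To follow every configuration reference in $\mathbb R^n$, $n\ge2$, with arbitrary accuracy, one latent coordinate never suffices, while two suitably chosen for the inertia always do. Tracking that survives small errors in the inertia requires $d(d+3)>2n$ for submersive encoders, and this bound is attained on bounded regions when the inertia is constant. With two more coordinates, a $C^1$-small change of any constrained autoencoder works for all inertias within given bounds. A sampled full-state feedback then gives practical exponential tracking on compact regions while knowing only bounds on the dynamics.

## I. Introduction

Mechanical systems with hundreds of degrees of freedom, such as soft robots and deformable objects, are increasingly described and controlled through learned low-dimensional models [1]–[4]. An encoder $\rho$ maps the configuration to $d$ latent coordinates, a mechanical model is fitted to them, and a classical controller is designed for that model. In [1], the latent torque $u$ reaches the plant as $d\rho^\top u$.

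Friedl et al. [1] observed that this last step makes even a fully actuated plant *virtually underactuated*. They established input-to-state stability in the latent space and on the image of the decoder. They conjectured it for the full system, with the nullspace of the encoder acting as a bounded disturbance. In their analysis the ideal encoder is a Riemannian submersion, and every departure from that ideal is an error term.

This leaves a more basic question open. Which motions of the full system can latent torques produce at all, and how does the answer depend on $d$? Other guarantees for latent control [5], [6] concern what the controller can measure through the encoder. Here the encoder determines what it can actuate.

Geometric control gives partial answers. Symmetric products of the input fields characterize accessibility from rest, and give local controllability if certain sign-definite products can be cancelled [7], [9]. With a single input and $n\ge2$, local configuration controllability fails in the absence of potential forces [8]. Oscillatory inputs give sufficient conditions for tracking and stabilization, again under cancellation or cone conditions [10]–[12]. Beauchard and Pozzoli [13] recently showed that, under a rank condition, quadratic brackets are the only possible obstacles to small-time global controllability. Recurrence arguments need no sign conditions [14]–[16], but they rely on a conservative drift and give no small-time bound.

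In this paper, we show that the departure from a Riemannian submersion is what gives latent torques authority over the nullspace. Under a growth condition, sign-definite products do not obstruct small-time global steering, even with damping (Sec. III-B). The proof combines three classical ideas: confinement by vibration [18], recurrence [14], [15], and a time scaling that makes dissipation negligible, as in Coron's work on fluids [17]. We then find the latent dimension needed for tracking (Sec. III-C) and give a feedback law for unknown dynamics (Sec. III-D). Secs. IV and V treat physical underactuation, including a chain driven by one motor.

Our contributions, all for unbounded latent torques, are:

1. A necessary and sufficient condition for small-time global steering under all potentials and dampings, for analytic inertias and confining analytic encoders.
2. The smallest latent dimension for tracking all references in $\mathbb R^n$, $n\ge2$. It is $2$ for a known inertia. If tracking must be robust to the inertia, it is about $\sqrt{2n}$, and we determine it on bounded regions up to an additive $2$.
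3. An autoencoder of that size and a feedback law that work on a compact region for every system within given bounds.

## II. Preliminaries

This section fixes the model, the two control objectives, and the standard results used in the proofs.

### A. Lagrangian Systems under Latent Torques

Let $\mathcal Q$ be a connected $n$-dimensional manifold without boundary. It carries a positive definite inertia $M(q)$, a potential $V(q)$, and a damping matrix $D(q)$, all smooth. With momentum $p=M\dot q$ and kinetic energy $H=\frac12p^\top M^{-1}p$, the dynamics are

$$\dot q=\partial_pH,\qquad \dot p=-\partial_qH-dV-D\dot q+\tau .\tag{1}$$

An *encoder* is a smooth map $\rho:\mathcal Q\to\mathbb R^d$. Following [1], the applied torque is

$$\tau=d\rho^\top u=\sum_{i=1}^d u_i\,d\rho_i ,\tag{2}$$

where $u$ is piecewise smooth and has no prescribed bound. Vectors in $\ker d\rho$ are called *vertical*.

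An autoencoder $(\rho,\varphi)$ on $\mathbb R^n$ is *split* if there are global coordinates $(z,y)\in\mathbb R^d\times\mathbb R^{n-d}$ in which $\rho(z,y)=z$ and $\varphi(z)=(z,0)$. The constrained autoencoders of [19], used in [1], are split. Indeed, each layer composes an affine surjection with an invertible activation, and the decoder layer is a right inverse of the same form.

### B. Steering and Tracking

A state is *steered* to another in time $T$ if some input takes (1)–(2) exactly from the first at time $0$ to the second at time $T$.

The encoder is *tracking* on an open set $\Omega$ if the following holds for every smooth reference $q_{\rm d}:[0,T]\to\Omega$ and every $\varepsilon>0$. Some input steers the initial state of the reference to its final state while keeping $q(t)$ within $\varepsilon$ of $q_{\rm d}(t)$. By concatenation, this extends to infinite horizons. Our negative results hold even without the final-state requirement.

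The encoder is *robustly tracking* on $\Omega$ if it is tracking for all inertias in a neighborhood of $M$. Neighborhoods refer to the Whitney $C^\infty$ topology, and *generic* means belonging to a residual set in that topology.

### C. Tools from Geometric Control

For a family of smooth vector fields, let $\mathcal L(x)$ be the span at $x$ of the fields and their iterated Lie brackets. Facts F1–F3 can be found in [20, Chs. 5 and 8] and [29, Ch. 2]. Fact F4 follows from Brouwer's theorem.

**F1 (Continuity).** Suppose $\dot x=\sum_jc_j(t)X_j(x)$, a finite sum, has a solution on $[0,T]$. Let $c^N$ be bounded in $L^\infty$ and converge weak-$*$ to $c$, and let the initial states converge. Then the corresponding solutions exist for large $N$ and converge uniformly.

**F2 (Orbits; Sussmann, Nagano).** The orbits under the forward and backward flows are immersed submanifolds that partition the state space. Their tangent spaces contain $\mathcal L(x)$, with equality for analytic fields. A smooth field with values in $\mathcal L$, possibly time-dependent, keeps each integral curve in one orbit.

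**F3 (Krener).** Suppose $\dim\mathcal L(x)=2n$ for a control-affine system on a $2n$-dimensional manifold. Then there are $2n$ constant inputs and arbitrarily small positive durations at which the endpoint of their concatenation from $x$ is a local diffeomorphism of the durations. The same holds in reversed time.

**F4.** Let $E$ be a diffeomorphism from a closed ball in $\mathbb R^{2n}$ onto its image in a $2n$-dimensional manifold. Every continuous map sufficiently close to $E$, uniformly on the ball, takes the value that $E$ takes at the center.

## III. Control of the Full System through the Latent Space

### A. Apparent Inertia and Vibration

For functions $f,g$ on $\mathcal Q$, set $\Gamma(f,g)=df\,M^{-1}dg^\top$. The central object is

$$G(q)=d\rho\,M^{-1}d\rho^\top=\big(\Gamma(\rho_i,\rho_j)\big)_{ij}.$$

The latent acceleration equals $G(q)u$ plus terms independent of $u$, so $G$ is the inverse of the apparent, or operational-space, inertia [21]. A submersion $\rho$ is a Riemannian submersion for some latent metric exactly when $G$ is a function of $\rho$. In [1], the mismatch between $G^{-1}$ and the latent inertia is the first term of the projection alignment disturbance.

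Vibration turns the variation of $G$ into a force. This averaging principle is classical [10], [11], and we need it with parameters. A *family of motions* consists of solutions of (1) on $[0,T]$ with a common initial state, whose inputs are smooth in $(t,\theta)$, where $\theta$ ranges over a closed ball $\Theta$. To *approximate* a family means to approximate its configurations on $[0,T]$ and its final states, uniformly in $\theta$, from the same initial state.

**Proposition 1 (Vibration).** *Let $f_1,\dots,f_r$ be smooth functions. Consider a family of motions under*

$$\tau=\sum_iu_i\,df_i-\frac12\sum_{i,j}W_{ij}\,d\Gamma(f_i,f_j),\qquad W=\sum_{k}w_kw_k^\top,\tag{3}$$

*where $u$ and the finitely many vectors $w_1,w_2,\dots$ are smooth in $(t,\theta)$. It can be approximated by families of motions with $W=0$.*

*Proof.* Apply the input $u+\dot s$, where $s=\sqrt2\sum_kw_k\sin(2\pi Nkt/T)$, and substitute $p=\tilde p+\sum_is_i\,df_i$. The terms in $\dot s$ cancel, and $(q,\tilde p)$ obeys (1) with input $u$ and with $H$ replaced by

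$$H(q,\tilde p)+\sum_is_i\,df_i\,M^{-1}\tilde p+\frac12\sum_{i,j}s_is_j\,\Gamma(f_i,f_j).\tag{4}$$

These equations, including the damping term, are affine in $u_i$, $s_i$ and $s_is_j$. As $N\to\infty$ and $\theta_N\to\theta$, we have $s\to0$ and $ss^\top\to W$ weak-$*$. By F1 and compactness of $\Theta$, the solutions $(q,\tilde p)$ converge uniformly to the given family. Finally, $p=\tilde p$ at times $0$ and $T$. ∎

### B. Steering between Arbitrary States

Let $\mathcal A$ be the smallest algebra of functions that contains the constants and the $\rho_i$ and is closed under $\Gamma$. This product is familiar from gradient control systems [22]. Define the open *resolved set*

$$\mathcal R=\{q:\ \text{the covectors } df(q),\ f\in\mathcal A,\ \text{span }\mathcal T_q^*\mathcal Q\}.$$

By the Leibniz rule, the iterated $\Gamma$-products of the $\rho_i$, including the $\rho_i$ themselves, give the same span. The set $\mathcal R$ depends only on $M$ and $\rho$.

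We call $\rho$ *confining* if

$$\Phi=\tfrac12|\rho|^2+\tfrac12\operatorname{tr}G$$

has compact sublevel sets. This holds whenever $\mathcal Q$ is compact or $\rho$ is proper. It also holds for encoders with unbounded fibers, such as $\rho=q_1+q_2^2+\dots+q_n^2$ with constant $M$.

**Proposition 2 (Steering).** *Let $\rho$ be confining and $\mathcal R$ be dense. For every $V$, $D$ and $T>0$, any state over $\mathcal R$ can be steered to any state over $\mathcal R$ in time $T$. For fixed endpoints and $T\to0$, the input is $O(T^{-2})$ and the configuration stays in a fixed compact set.*

*Proof sketch.* On a fast time scale, $V$ and $D$ are negligible. Vibration and a latent spring create the potential $\Phi$, which makes the remaining dynamics recurrent. Recurrence lets the drift be reversed, so the signs of the brackets no longer matter. F4 makes the result exact. The full proof is in Apps. A and B.

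**Theorem 1 (Dichotomy).** *Let $\mathcal Q$, $M$ and $\rho$ be analytic, with $\rho$ confining. Exactly one of the following holds.*

*(A) Near every point of an open dense set, $\rho$ factors through a Riemannian submersion onto a manifold of dimension less than $n$. When $V=0$ and $D=0$, the states reachable from any rest state form a set of measure zero.*

*(B) No such factorization exists on any open set, and $\mathcal R$ is open, dense and of full measure. For every smooth $V$ and $D$ and every $T>0$, any state over $\mathcal R$ can be steered to any state over $\mathcal R$ in time $T$.*

*Case (B) holds if and only if $\mathcal R\neq\emptyset$.*

*Proof.* See App. C.

Steering under all potentials and dampings is thus decided by a rank test at one point. The only obstruction is the geometry that makes a reduced inertia exact.

**Remark 1.** Confinement cannot be omitted. On $\mathbb R^2$, take $H=\frac12(e^yp_z^2+p_y^2)$, $\rho=z$, $V=0$ and $D=0$. Then $\mathcal R=\mathbb R^2$, but $\dot p_y\le0$ for every input. Also, in case (A) a particular potential may restore controllability, as in a linear chain of springs.

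Case (B) is typical already for $d=1$. The next statement is a counterpart for actuation of Takens' theorem on generic observations [23].

**Proposition 3 (Generic rank).** *Fix any smooth $M$. For a function $f$, set $f_0=f$ and $f_{k+1}=\Gamma(f,f_k)$. For generic $f$, the covectors $df_1,\dots,df_{2n}$ span $\mathcal T_q^*\mathcal Q$ wherever $df(q)\ne0$.*

**Corollary 1 (One latent torque).** *Fix any smooth $M$. The following hold for all $V$, $D$ and $T>0$.*

*(a) If $\mathcal Q$ is compact, a generic scalar encoder steers any state to any other in time $T$, except possibly the rest states at its finitely many critical points.*

*(b) Every split autoencoder on $\mathbb R^n$ can be approximated, with any finite number of derivatives on any compact set, by a split autoencoder whose first latent torque alone steers any state to any other in time $T$.*

Both statements are proved in App. D.

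### C. Tracking Arbitrary References

The motions of Theorem 1 may make large excursions. Tracking forbids these, and the sign of the derivative $\partial_\nu G$ along vertical vectors $\nu$ becomes decisive. Definite quadratic forms of this type are known to obstruct local controllability [9]. We need a version that holds for inputs of any size.

**Proposition 4 (Speed limit).** *Let $\rho$ be a submersion at $q_0$, and let $\partial_\nu G(q_0)$ be definite for some vertical $\nu$. There are a coordinate neighborhood $\mathcal N$ of $q_0$ and a constant $C$ such that every motion staying in $\mathcal N$ during $[0,1]$ satisfies*

$$\int_{1/4}^{3/4}|\dot q|^2\,dt\le C,$$

*whatever its input and initial state. In particular, $\rho$ is not tracking on any neighborhood of $q_0$.*

*Proof.* See App. E.

**Theorem 2 (Tracking with known inertia).** *Let $\mathcal Q=\mathbb R^n$ with $n\ge2$, and let $M$ be smooth. The following hold for all $V$ and $D$.*

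*(a) No scalar encoder is tracking on $\mathcal Q$.*

*(b) For generic $f$ without critical points, $\rho=(f,\Gamma(f,f))$ is tracking on $\mathcal Q$.*

*(c) If $M=I$, the split autoencoder below is tracking on $\mathcal Q$:*

$$\rho(q)=\big(q_1,\ q_2+q_1q_3+q_1^2q_4+\dots+q_1^{n-2}q_n\big),\qquad \varphi(z)=(z_1,z_2,0,\dots,0).$$

*Proof sketch.* In (b), the second coordinate cancels the force created by vibrating the first. This makes $f_2,f_3,\dots$ available as inputs of either sign, and Proposition 3 gives full actuation. Iterations of this kind appear in [12]. The full proof is in App. F.

The encoder in (b) need not be a submersion everywhere, and its cancellation uses the exact inertia. Robust tracking has a different threshold. Below, *indefinite* means having both a positive and a negative eigenvalue.

**Theorem 3 (Criterion for robust tracking).** *Let $\rho$ be a submersion on an open set $\Omega$, and fix any $V$ and $D$. Then $\rho$ is robustly tracking on $\Omega$ if and only if*

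$$\partial_\nu G(q)\ \text{is indefinite for every } q\in\Omega \text{ and every vertical }\nu\ne0.\tag{5}$$

*Proof sketch.* Under (5), the torques (3) fill the cotangent space, which is a cone condition of the kind used in [11], [12]. If (5) fails, an arbitrarily small change of $M$ triggers Proposition 4. The full proof is in App. G.

A Riemannian submersion has $\partial_\nu G=0$. Robust tracking instead requires the apparent inertia to register every nullspace displacement. Define

$$d_*(n)=\min\{d:\ d(d+3)>2n\}=\sqrt{2n}+O(1).$$

**Theorem 4 (Latent dimension for robust tracking).** *Let $\mathcal Q=\mathbb R^n$ and $d<n$.*

*(a) Let $d<d_*(n)$, and let $\rho$ be a submersion on a nonempty open set $\Omega$. For an open dense set of inertias, $\rho$ is not tracking on $\Omega$, whatever $V$ and $D$.*

*(b) If $d\ge d_*(n)$, $M$ is constant and $\Omega$ is bounded, then some split autoencoder is robustly tracking on $\Omega$.*

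*(c) Suppose $n\le\frac12d(d-1)+1$, which holds if $d\ge d_*(n)+2$. Take any split autoencoder, work in its coordinates, and fix $\Lambda\ge1$. There is a split autoencoder arbitrarily close to it in $C^1$, chosen independently of $M$, such that*

$$\lambda_{\max}(\partial_\nu G)\ge|\nu|\quad\text{for all vertical }\nu\tag{6}$$

*at every point where $\|M\|,\|M^{-1}\|,\|dM\|\le\Lambda$. It is therefore robustly tracking on any open set where these bounds hold.*

*Proof sketch.* Part (a) is a dimension count, and (b) uses an explicit encoder. For (c), we add small, rapid corrugations in the manner of Nash [24]. They are arranged in a triangular pattern, so that their leading contribution to $\partial_\nu G$ comes from a nilpotent matrix. This contribution is indefinite for every inertia. The full proof is in App. H.

**Remark 2.** The data terms of the training loss in [1] involve only the values and first derivatives of the autoencoder. The modification in (c) changes these by an arbitrarily small amount.

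### D. A Feedback Law for Unknown Dynamics

Under (6), tracking needs no model. Fix a sampling period $h$. A *pulse* $(u,w)\in\mathbb R^d\times\mathbb R^d$ is the latent torque

$$u+\frac{2\sqrt2\,\pi}{h}\cos(2\pi t/h)\,w,$$

applied for one period. The controller holds a finite list of pulses and an integer $L$. With $e=q-q_{\rm d}$ and $\sigma=e+\dot e$, it repeats the following cycle.

1. Record the current value $\bar\sigma$ of $\sigma$.
2. Apply each pulse once and measure the change $\Delta\sigma$ that it causes.
3. Apply $L$ times the pulse with the smallest $\bar\sigma^\top\Delta\sigma$.

Probing and then acting greedily is the idea of myopic control [25].

**Theorem 5 (Full-order tracking by feedback).** *Let $\Omega\subset\mathbb R^n$ be compact, let $\rho$ be a submersion near $\Omega$, and fix $\Lambda\ge1$ and $r>0$. Consider all systems and references such that:*

- *(6) holds on $\Omega$;*
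- *$M$, $M^{-1}$, $V$, $D$ and their first two derivatives are bounded by $\Lambda$ on $\Omega$;*
- *the first three derivatives of $q_{\rm d}$ are bounded by $\Lambda$, and the closed ball of radius $2r$ about $q_{\rm d}(t)$ lies in $\Omega$ for all $t\geq0$.*

*There are a list of pulses, an integer $L$, and constants $C,\lambda,h_0>0$, depending only on $(\rho,\Omega,\Lambda,r)$, with the following property. If $h\le h_0$ and $|e(0)|+|\dot e(0)|\le r$, then*

$$|e(t)|\le C\exp(-\lambda t)\big(|e(0)|+|\dot e(0)|\big)+Ch\qquad\text{for all }t\ge0 .$$

*The same bound holds for $|\dot e|$ at the sampling times, and the latent torque is at most $C/h$.*

*Proof.* See App. I.

The reference need not lie near the image of the decoder, and the nullspace dynamics may be unstable.

## IV. Physically Underactuated Systems

Tendons and other actuators with a length coordinate act through a Jacobian transpose [26]. If they can act in both directions, Theorems 1 and 3 apply to them as stated. On a compact configuration space, the dichotomy also extends to an arbitrary input matrix, $\tau=B(q)u$.

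Let $\nabla$ be the Levi-Civita connection of $M$. Let $\mathrm{Sym}$ be the smallest space of vector fields that contains the columns of $M^{-1}B$ and is closed under $\langle X:Y\rangle=\nabla_XY+\nabla_YX$. For gradient fields, $\langle\nabla f:\nabla g\rangle=\nabla\Gamma(f,g)$.

**Theorem 6 (General actuation).** *Let $\mathcal Q$ be compact, and let $\mathcal Q$, $M$ and $B$ be analytic. Let $\mathcal R$ be the set where $\mathrm{Sym}$ spans the tangent space.*

*If $\mathcal R\neq\emptyset$, then $\mathcal R$ is open, dense and of full measure. For every smooth $V$ and $D$ and every $T>0$, any state over $\mathcal R$ can then be steered to any state over $\mathcal R$ in time $T$.*

*If $\mathcal R=\emptyset$, $V=0$ and $D=0$, the states reachable from any rest state form a set of measure zero.*

*Proof.* See App. C.

The rank condition is the accessibility test of Lewis and Murray [7] for the system without potential or damping. Theorem 6 shows that, in this setting, it already gives global steering in arbitrarily short time with any potential and damping.

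## V. Examples

### A. A Planar Chain with One Motor

Consider $n$ rigid links joined in series by revolute joints without limits, with the first link hinged to a fixed base. Masses and lengths are positive, and each center of mass lies on its link at a positive distance from the preceding joint. Only the base joint has a motor.

**Corollary 2.** *For almost every choice of the links' moments of inertia, there is an open set $\mathcal R$ of configurations, of full measure, with the following property. Under any gravity, smooth potential on the joint angles, and viscous joint friction, the motor can steer any state over $\mathcal R$ to any other in any prescribed time.*

*Proof.* See App. J.

### B. Values of the Threshold

The simulated system of [1] has $n=15$ and uses $d=3$. Since $d_*(15)=5$, no submersive encoder of that size robustly tracks all references, while Theorem 4(c) applies with $d=6$.

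For a fully actuated system of the size of their puppet, $n=351$, robust tracking requires $26$ latent coordinates. With $27$, one encoder serves all inertias within given bounds.

## VI. Discussion

Exact latent prediction and control of the nullspace place opposite demands on an encoder. The first requires the apparent inertia to be constant along the fibers. Control that works for every potential and damping requires it to vary.

The results have several limitations. Torques are unbounded, and they can be very large for encoders close to a Riemannian submersion. The inputs of Theorems 1, 2 and 6 are open-loop and depend on the model. The feedback of Theorem 5 measures the full state, does not track velocity between samples, and may use a number of pulses exponential in $d$. Our modified encoders are smooth maps that need not be representable by the original network.

We have described what latent torques can achieve, and make no claim about the particular PD+ law in the conjecture of [1]. For nonconstant inertia, whether the additive $2$ in Theorem 4 can be removed remains open.

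## Appendix

### A. Proof of Proposition 2 — Part 1: The Confined System

For a function $f$, let $Z_f=(0,df)$ be the field on $\mathcal T^*\mathcal Q$ that changes only the momentum. Let $X_0$ be the Hamiltonian field of $H+\Phi$, and consider

$$\dot x=X_0(x)+\sum_iU_i\,Z_{\rho_i}(x)\tag{7}$$

with piecewise constant $U$. The sublevel sets of $H+\Phi$ are compact, so $X_0$ is complete. The fields $Z_{\rho_i}$ are also complete.

**Rank.** Differentiating shows that the $q$-component of $[Z_f,X_0]$ is $M^{-1}df^\top$, and that

$$[Z_g,[Z_f,X_0]]=-Z_{\Gamma(f,g)}.\tag{8}$$

Hence, for every $f\in\mathcal A$, the space $\mathcal L(x)$ contains $Z_f(x)$ and a vector with $q$-component $M^{-1}df^\top$. Thus $\dim\mathcal L=2n$ on $\mathcal T^*\mathcal R$.

**The set $\mathcal T^*\mathcal R$ lies in one orbit.** By F2, every orbit meeting $\mathcal T^*\mathcal R$ is open. Each fiber over $\mathcal R$ is connected, so it lies in one orbit. Since $\Phi\in\mathcal A$, the geodesic field $X_0+Z_\Phi$ has values in $\mathcal L$ everywhere. Two fibers over points of $\mathcal R$ joined by a geodesic therefore lie in the same orbit.

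Cover $\mathcal Q$ by geodesically convex open sets. Any two that overlap share a point of $\mathcal R$, by density. Connectedness of $\mathcal Q$ proves the claim.

**Reachability.** Fix $x\in\mathcal T^*\mathcal R$. Let $\mathcal S$ be its reachable set under (7), and let $\mathcal U$ be the interior of $\overline{\mathcal S}$. By F3, $x\in\overline{\mathcal U}$.

The forward flow of $X_0$ maps $\overline{\mathcal S}$ into itself. So do the flows of $Z_{\rho_i}$ in both directions, as limits of brief large inputs. These flows are homeomorphisms, so they also map $\mathcal U$ and $\overline{\mathcal U}$ into themselves.

The flow of $X_0$ preserves Liouville measure and the compact sublevel sets of $H+\Phi$. By Poincaré's theorem, recurrent points are dense in $\mathcal U$. If $x'\in\mathcal U$ and $\exp(t_kX_0)x'\to x'$ with $t_k\to\infty$, then for every $t>0$,

$$\exp(-tX_0)x'=\lim_k\exp((t_k-t)X_0)x'\in\overline{\mathcal U}.$$

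By continuity, $\overline{\mathcal U}$ is invariant under the backward flow too. It therefore contains the orbit of $x$, and $\mathcal S$ is dense in $\mathcal T^*\mathcal R$.

By F3 in reversed time, any target in $\mathcal T^*\mathcal R$ can be reached from a nonempty open subset of $\mathcal T^*\mathcal R$. This subset meets $\mathcal S$, so $\mathcal S\supset\mathcal T^*\mathcal R$.

**A regular family.** Fix $q_0,q_1\in\mathcal R$. Apply F3 at $(q_0,0)$, with durations $\theta^0$ so short that the endpoint lies over $\mathcal R$. Append a fixed input that takes this endpoint to $(q_1,0)$. Letting the durations vary in a small closed ball $\Theta$ about $\theta^0$ gives inputs $U_\theta$ of total duration $\ell(\theta)>0$. Their endpoint map $E$ is a diffeomorphism on $\Theta$, and $E(\theta^0)=(q_1,0)$.

### B. Proof of Proposition 2 — Part 2: The Original System

We steer $(q_0,p_0)$ to $(q_1,p_1)$. For $\theta\in\Theta$, write $\ell=\ell(\theta)$ and set

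$$\varepsilon=T/\ell,\qquad \alpha=t/T,\qquad P=\varepsilon p .$$

Let $s_i(\alpha)=\sqrt2\sin(2\pi Ni\alpha)$ for $i=1,\dots,d$, and apply

$$u=\varepsilon^{-2}\big(U_\theta(\ell\alpha)-\rho(q)+\ell^{-1}s'(\alpha)\big).\tag{9}$$

Along the resulting solution, this is a piecewise smooth function of time. With primes denoting derivatives in $\alpha$, system (1) becomes

$$q'=\ell M^{-1}P,$$

$$P'=\ell\big[-\partial_qH(q,P)-\varepsilon^2dV-\varepsilon DM^{-1}P+d\rho^\top(U_\theta-\rho)\big]+d\rho^\top s'.$$

Substitute $P=\tilde P+d\rho^\top s$, as in (4). Let $T\to0$, $N\to\infty$ and $\theta_N\to\theta$. Then $s\to0$ and $ss^\top\to I$ weak-$*$, the terms in $V$ and $D$ vanish, and the initial state tends to $(q_0,0)$. The limiting potential is $\frac12|\rho|^2+\frac12\operatorname{tr}G=\Phi$. By F1, $(q,\tilde P)$ converges to the solution of (7) with input $U_\theta$, rescaled to $[0,1]$.

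Since $\Theta$ is compact and $s(1)=0$, the continuous maps

$$\theta\mapsto\big(q(T),\ \varepsilon\,(p(T)-p_1)\big),$$

written in a chart at $q_1$, converge uniformly to $E$. By F4, there are $N_0$ and $T_0>0$ such that they take the value $(q_1,0)$ for $N=N_0$ and every $T\le T_0$. This is exact steering in time $T$. The configurations stay in a fixed compact set, and (9) is $O(T^{-2})$.

For larger $T$, first steer $(q_0,p_0)$ to itself finitely many times, each in a sufficiently short time. ∎

### C. Proofs of Theorems 1 and 6 — The Dichotomy

**Theorem 1.** Suppose $\mathcal R\ne\emptyset$. Then some analytic form $df_1\wedge\dots\wedge df_n$ with $f_i\in\mathcal A$ is not identically zero. Hence $\mathcal R$ is dense and of full measure, and Proposition 2 gives steering.

If $\rho$ factored through a Riemannian submersion $\psi$ on an open set, every element of $\mathcal A$ would be a function of $\psi$ there, because such functions are closed under $\Gamma$. Since $\mathcal R$ is dense, $\psi$ would have rank $n$. Thus (B) holds.

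Suppose now that $\mathcal R=\emptyset$. Let $k<n$ be the largest dimension spanned at a point by differentials of elements of $\mathcal A$. By analyticity, it is attained on an open dense set. Near a point of this set, choose $\psi=(f_1,\dots,f_k)$ with $f_i\in\mathcal A$, independent differentials and connected fibers. By maximality, every element of $\mathcal A$ is a function of $\psi$. This includes the $\rho_i$ and the entries of $d\psi\,M^{-1}d\psi^\top$. So $\psi$ is a Riemannian submersion through which $\rho$ factors.

Take $V=0$ and $D=0$. A geodesic that starts orthogonal to the fibers of a Riemannian submersion remains so [27]. The drift and the input fields are therefore tangent to the local submanifold

$$\{(q,p):\ p\in\operatorname{span}(df_1,\dots,df_k)\},$$

which has dimension $n+k$. Hence $\dim\mathcal L(q,0)\le n+k$ for a dense set of $q$, and for all $q$ by lower semicontinuity of rank. By the analytic case of F2, the orbit of each rest state has dimension less than $2n$. It contains the reachable set, so (A) holds. The two cases are clearly exclusive. ∎

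**Theorem 6.** For a vector field $X$, write $Z_X=(0,MX)$, and let $X_0$ be the geodesic field. The $q$-component of $[Z_X,X_0]$ is $X$, and (8) becomes $[Z_Y,[Z_X,X_0]]=-Z_{\langle X:Y\rangle}$; see [7].

If $\mathcal R\ne\emptyset$, it is dense and of full measure by analyticity. Since $\mathcal Q$ is compact, App. A applies with $\Phi=0$. App. B then applies with $u=\varepsilon^{-2}U_\theta$, without spring or vibration.

If $\mathcal R=\emptyset$, then on an open dense set $\mathrm{Sym}$ spans a distribution of constant rank $k<n$ that is closed under the symmetric product. Geodesics initially tangent to such a distribution remain tangent to it [28]. The orbit dimension argument above finishes the proof. ∎

### D. Proofs of Proposition 3 and Corollary 1 — One Latent Coordinate

**Proposition 3.** Work in a chart and let $Y=M^{-1}df^\top$. Induction using $f_{k+1}=df_k(Y)$ gives, for $k\ge1$,

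$$df_k=2\,d^{k+1}f(Y,\dots,Y,\cdot)+(\text{a function of the }k\text{-jet of }f).$$

When $Y\ne0$, the map $S\mapsto S(Y,\dots,Y,\cdot)$ from symmetric $(k+1)$-tensors to covectors is onto. Consider the map that sends a $(2n+1)$-jet with $df\ne0$ to the $n\times2n$ matrix $(df_1,\dots,df_{2n})$. Its derivative is block triangular with surjective diagonal blocks, so it is a submersion.

Matrices of rank $j<n$ form a submanifold of codimension $(n-j)(2n-j)>n$. By Thom's jet transversality theorem [30], the jet of a generic function avoids any given submanifold of codimension greater than $n$. Apply this to the preimages of these rank strata in countably many charts. ∎

**Corollary 1(a).** A generic $f$ is Morse and satisfies Proposition 3. So $\mathcal R$ contains all points except the finitely many critical points, and Proposition 2 applies. A state with nonzero velocity at a critical point moves over $\mathcal R$ immediately under zero input, both forward and backward in time.

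**Corollary 1(b).** In split coordinates, choose a smooth $a\ge1$ that equals $1$ on a large box centered at the origin and satisfies $a^2/M_{11}\to\infty$ at infinity. Replace $z_1$ by

$$\int_0^{z_1}a(\zeta,z_2,\dots,z_d,y)\,d\zeta .$$

Perturb this function, as little as desired, to an $f$ that satisfies Proposition 3 and $\partial_{z_1}f\ge a/2$. By the Cauchy–Schwarz inequality, $\Gamma(f,f)\ge a^2/(4M_{11})$. Thus the scalar encoder $f$ is confining and has $\mathcal R=\mathbb R^n$, so Proposition 2 applies.

The map $(z,y)\mapsto(f,z_2,\dots,z_d,y)$ is a diffeomorphism of $\mathbb R^n$ that is close to the identity on the box. It defines the required split autoencoder. ∎

### E. Proof of Proposition 4 — The Speed Limit

Choose coordinates $(z,y)$ centered at $q_0$ with $z=\rho-\rho(q_0)$. By adding a linear function of $z$ to $y$, arrange that $(M^{-1})_{yz}=0$ at $q_0$. Note that $G=(M^{-1})_{zz}$. Choose the sign of $\nu$ so that $\partial_\nu G(q_0)$ is negative definite.

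Set $J=p_y^\top(\nu+\kappa y)$. The input does not enter $\dot p_y$, so

$$\dot J=\kappa\,p_y^\top(M^{-1}p)_y-\tfrac12\,p^\top(\partial_{\nu+\kappa y}M^{-1})\,p+O(1+|p|).$$

At $q_0$, the first term is $\kappa\,p_y^\top(M^{-1})_{yy}p_y$, and the second is positive definite on $\{p_y=0\}$. For large $\kappa$, their sum is positive definite. On a small neighborhood $\mathcal N$ we therefore have

$$\dot J\ge c|p|^2-C,\qquad |J|\le C|p|.$$

Multiply the first inequality by $\chi^2$, where $\chi=\sin\pi t$, and integrate by parts. With $I=\int_0^1\chi^2|p|^2dt$,

$$cI\le C-2\int_0^1\chi\dot\chi J\,dt\le C+C'\sqrt I .$$

Thus $I$ is bounded, which proves the estimate.

All such motions satisfy one common Hölder bound of exponent $1/2$ on $[1/4,3/4]$, and so do their uniform limits. A smooth reference in $\mathcal N$ that violates this bound cannot be tracked. ∎

### F. Proof of Theorem 2 — Two Latent Coordinates

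**(a)** A constant encoder applies no torque. Otherwise, take coordinates $(z,y)$ near a regular point, with $z=\rho$ up to a constant and with $y$ constant along the gradient lines of $\rho$. If the scalar $G$ has $\partial_yG\ne0$ somewhere, Proposition 4 applies. If not, then locally

$$H=\tfrac12G(z)p_z^2+\tfrac12p_y^\top (M^{-1})_{yy}\,p_y .$$

Let $b(z,y)=\int_0^zD_{yz}(\zeta,y)\,d\zeta$. Then $\dot y=O(|p_y|)$ and

$$\frac{d}{dt}(p_y+b)=O(1+|p_y|^2).$$

Hence every motion that starts at rest and stays in a small neighborhood has $|\dot y|\le C$ up to a time $t_0>0$, with $C$ and $t_0$ independent of the input. A reference that starts at rest and moves $y$ by more than $Ct$ by some time $t\le t_0$ cannot be tracked.

**One step of the iteration.** Let $F$ be a finite list of functions containing $f$, $g$ and $\Gamma(f,f)$. We claim that every family of motions actuated by $F$ and $\Gamma(f,g)$ can be approximated by families actuated by $F$ alone.

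Let $\beta(t,\theta)$ be the input that multiplies $d\Gamma(f,g)$. In (3), use one vector $w$, with coefficient $\kappa$ on $f$ and $-\beta/\kappa$ on $g$. It contributes the torque

$$-\frac{\kappa^2}{2}\,d\Gamma(f,f)+\beta\,d\Gamma(f,g)-\frac{\beta^2}{2\kappa^2}\,d\Gamma(g,g).$$

Cancel the first term using the input of $\Gamma(f,f)$. The last term vanishes as $\kappa\to\infty$. Choosing $\kappa$ large and then applying Proposition 1 proves the claim.

**(b)** Embed the reference in a smooth family of curves with the same initial state, whose final states depend diffeomorphically on $\theta\in\Theta\subset\mathbb R^{2n}$. The reference corresponds to the center of $\Theta$.

By Proposition 3, $df_0,\dots,df_{2n}$ span every cotangent space. A pseudoinverse therefore gives smooth inputs for these functions that realize the family exactly. Apply the claim with $g=f_{2n-1},\dots,f_1$ to remove $f_{2n},\dots,f_2$ in turn. This leaves an approximating family actuated by $(f_0,f_1)=\rho$.

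By F4, one of its members has exactly the required final state. Taking $\Theta$ small and the approximation close keeps that member within $\varepsilon$ of the reference.

**(c)** Take $f=q_1$ and $g=\rho_2$. Here $\Gamma(f,f)=1$, so nothing needs to be cancelled, and $\Gamma(f,\cdot)=\partial_1$. The functions $q_1,g,\partial_1g,\dots,\partial_1^{n-2}g$ have independent differentials everywhere, since the Jacobian of the last $n-1$ with respect to $(q_2,\dots,q_n)$ is triangular with diagonal $0!,\dots,(n-2)!$. Conclude as in (b). ∎

### G. Proof of Theorem 3 — Robust Tracking

**Sufficiency.** Consider the linear map

$$\mathcal B_q(u,W)=d\rho^\top u-\tfrac12\sum_{i,j}W_{ij}\,dG_{ij}.$$

Its values for arbitrary $u$ and positive definite $W$ form a convex cone. If this cone were not all of $\mathcal T_q^*\mathcal Q$, some $\nu\ne0$ would pair nonpositively with it. Then $d\rho\,\nu=0$ and $\partial_\nu G\succeq0$, contradicting (5).

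Take a family of curves in $\Omega$ as in App. F(b). At each $(t,\theta)$, the required torque equals $\mathcal B_q(u,W)$ for some $u$ and $W\succ0$. Since $\mathcal B_q$ is surjective, this choice extends smoothly to nearby $(t,\theta)$. A partition of unity gives a smooth global choice with $W\succ0$.

Apply Proposition 1 with the columns of $W^{1/2}$, and then F4. This proves tracking. Condition (5) is a pointwise open condition on the $1$-jet of $M$, so it persists in a Whitney neighborhood.

**Necessity.** If (5) fails at $q_0$, some vertical $\nu\ne0$ has $\partial_\nu G(q_0)\succeq0$. Choose a compactly supported function $\chi$ with $\chi(q_0)=0$ and $d\chi(\nu)=1$, and replace $M$ by $M/(1+\delta\chi)$. The new derivative at $q_0$ is

$$\partial_\nu G+\delta G\succ0 .$$

By Proposition 4, tracking fails for every small $\delta>0$. ∎

### H. Proof of Theorem 4 — The Threshold

**(a)** If (5) holds at a point, the linear map $\nu\mapsto\partial_\nu G$ is injective on the vertical space, and its image omits the identity. Therefore

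$$n-d\le\tfrac12d(d+1)-1,$$

which is equivalent to $d(d+3)>2n$. So for $d<d_*(n)$, condition (5) fails at a fixed $q_0\in\Omega$ for every $M$. By App. G, the inertias for which some $\partial_\nu G(q_0)$ is definite are dense. They also form an open set, and Proposition 4 applies to each.

**(b)** After a linear change of coordinates, $M=I$. By the same count, there is an injective linear map $S$ from $\mathbb R^{n-d}$ to the traceless symmetric $d\times d$ matrices. Set

$$\rho(z,y)=\exp(\delta S(y))\,z,\qquad\varphi(z)=(z,0).$$

This autoencoder is split. On bounded sets, $G=I+2\delta S(y)+O(\delta^2)$ in $C^1$, and unit vertical vectors have $\nu_z=O(\delta)$. Hence $\partial_\nu G=2\delta S(\nu_y)+O(\delta^2)$, which is indefinite for small $\delta$. Theorem 3 applies.

**(c) Construction.** For each $m\ge2$ we use two ingredients.

- A periodic immersion $\mathbb R^{m-1}\to\mathbb R^m$, given by the standard torus obtained by repeated revolution.
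- A smooth loop of orthogonal $m\times m$ matrices with mean zero.

For the loop, take $O'(\alpha)O''(2\alpha)$, where $O'$ rotates the first $2\lfloor m/2\rfloor$ coordinates in pairs and $O''$ rotates the last $2\lfloor m/2\rfloor$. Its mean is the product of the projections onto their fixed spaces, which is zero.

The hypothesis reads $n-d\le\sum_{b=1}^{d-2}(d-b-1)$. Split $y$ into blocks $y^b$ of dimension at most $d-b-1$, omitting empty blocks. Let $\iota_b$ be a periodic immersion of block $b$ into $\operatorname{span}(e_{b+1},\dots,e_d)$. Let $O_b$ be a mean-zero orthogonal loop on that space, and let $\Psi_b$ be a periodic antiderivative of $O_b$. Define

$$\rho_\delta(z,y)=z+\delta^4\sum_b\Psi_b(z_b/\delta^3)\,\iota_b(y^b/\delta^2).\tag{10}$$

Component $i$ of (10) is $z_i$ plus a function of $z_1,\dots,z_{i-1}$ and $y$. So $(z,y)\mapsto(\rho_\delta,y)$ is a diffeomorphism and defines a split autoencoder. Uniformly on $\mathbb R^n$,

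$$\partial_z\rho_\delta=I+O(\delta),\qquad\partial_y\rho_\delta=O(\delta^2).$$

The new encoder and decoder are therefore within $O(\delta)$ of the old ones in $C^1$.

**Indefiniteness.** A unit vertical vector has $\nu_z=O(\delta^2)$. The second derivatives of $\rho_\delta$ of types $zz$, $zy$ and $yy$ have orders $\delta^{-2}$, $\delta^{-1}$ and $1$, respectively. Hence

$$\partial_\nu\,d\rho_\delta=\delta^{-1}(A,\ 0)+O(1),\qquad A=\sum_bO_b\,d\iota_b(\nu_{y^b})\,e_b^\top .$$

The matrix $A$ is strictly lower triangular. Its norm is bounded above and away from zero, because the $\iota_b$ are periodic immersions and different blocks fill different columns.

Let $G_0=(M^{-1})_{zz}$. Wherever the bounds on $M$ hold,

$$\partial_\nu G=\delta^{-1}(AG_0+G_0A^\top)+O(1),\tag{11}$$

with a constant that depends on $M$ only through $\Lambda$.

Put $K=G_0^{-1/2}AG_0^{1/2}$. Then $AG_0+G_0A^\top=G_0^{1/2}(K+K^\top)G_0^{1/2}$. Since $K$ is nilpotent,

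$$\operatorname{tr}(K+K^\top)=0,\qquad\|K+K^\top\|_F^2=2\|K\|_F^2 .$$

A traceless symmetric matrix whose norm is bounded away from zero has its largest eigenvalue bounded away from zero. Thus (11) gives $\lambda_{\max}(\partial_\nu G)\ge c/\delta-C$, with $c,C>0$ uniform over all admissible $M$.

This proves (6) for small $\delta$. Applying (6) to $\nu$ and $-\nu$ gives (5), so Theorem 3 applies. ∎

### I. Proof of Theorem 5 — The Feedback Law

All constants below depend only on $(\rho,\Omega,\Lambda,r)$. We work with sampled states in the tube $|e|\le2r$, $|\dot e|\le4r$, and show at the end that the motion stays inside it.

**One pulse.** Substitute $p=\tilde p+s\,d\rho^\top w$ with $s=\sqrt2\sin(2\pi t/h)$. By (4), $x=(q,\tilde p)$ satisfies

$$\dot x=Y_0(x)+sY_1(x)+s^2Y_2(x),$$

where the fields and their first derivatives are uniformly bounded. Over one period, $s$ has mean $0$ and $s^2$ has mean $1$. So $x$ moves by $O(h)$ during the pulse, and its net change is $h(Y_0+Y_2)+O(h^2)$.

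At sampling times $p=\tilde p$. Therefore

$$\Delta e=h(\sigma-e)+O(h^2),\qquad\Delta\sigma=h\,a(u,w)+O(h^2),\tag{12}$$

where

$$a(u,w)=b+M^{-1}\Big(d\rho^\top u-\tfrac12\,d(w^\top Gw)^\top\Big).$$

The term $b$ does not depend on the pulse and is uniformly bounded on the tube.

**Choice of pulses.** For a unit vector $\eta$, let $\xi=M^{-1}\eta$, so that $\Lambda^{-1}\le|\xi|\le\Lambda$. Then

$$\eta^\top a=\eta^\top b+u^\top d\rho\,\xi-\tfrac12\,w^\top(\partial_\xi G)\,w .$$

Fix a small $\kappa>0$. If $|d\rho\,\xi|\ge\kappa$, a large multiple of a signed coordinate vector $u$, with $w=0$, gives $\eta^\top a\le-1$.

Otherwise $\xi$ is within $O(\kappa)$ of a vertical vector, and (6) gives $\lambda_{\max}(\partial_\xi G)\ge1/(2\Lambda)$. A fixed, sufficiently fine net of the unit sphere then contains a vector $w$ with $w^\top(\partial_\xi G)w\ge1/(4\Lambda)$. A large multiple of it, with $u=0$, gives $\eta^\top a\le-1$.

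We obtain a fixed list of $J$ pulses such that, for every admissible system, state and $\eta$, one of them has $\eta^\top a\le-1$. Let $\bar a$ bound $|a|$ for this list, and take $L\ge J\bar a+1$.

**One cycle.** The sampled state moves by $O(h)$ during a cycle, so (12) remains valid with $a$ evaluated at the start of the cycle. The total change satisfies $|\Delta\sigma|\le C_1h$ for some $C_1\ge1$.

If $\bar\sigma\ne0$, set $\eta=\bar\sigma/|\bar\sigma|$. The selected pulse has $\eta^\top a\le-1+O(h)$. For small $h$, the total change then satisfies

$$\eta^\top\Delta\sigma\le h(J\bar a-L)+O(h^2)\le-h/2 .$$

Whenever $|\bar\sigma|\ge2C_1^2h$, it follows that

$$|\bar\sigma+\Delta\sigma|^2\le|\bar\sigma|^2-h|\bar\sigma|+C_1^2h^2\le(|\bar\sigma|-h/4)^2 .$$

**Convergence.** Let $c=1/(4(J+L))$. Since $|\sigma(0)|\le r$, at every sampling time $t_k$ we have

$$|\sigma(t_k)|\le\max\{|\sigma(0)|-ct_k,\,0\}+Ch\le|\sigma(0)|\exp(-ct_k/r)+Ch .$$

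The first equation in (12) reads

$$e(t_{k+1})=(1-h)\,e(t_k)+h\,\sigma(t_k)+O(h^2).$$

It gives $|e(t_k)|\le r+Ch$, and hence $|\dot e(t_k)|\le2r+Ch$. For small $h$, induction over cycles shows that the motion never leaves the tube.

The same recursion gives the stated bound at the sampling times, with any $\lambda<\min\{1,c/r\}$. The bound for $\dot e=\sigma-e$ follows. Between samples, $e$ changes by $O(h)$. The torque bound follows from the definition of a pulse. ∎

### J. Proof of Corollary 2 — The Planar Chain

In absolute link angles $q_i$, the motor torque is $u\,dq_1$ and the inertia is

$$M_{ij}=m_{ij}\cos(q_i-q_j).$$

The off-diagonal coefficients $m_{ij}$ are positive and independent of the moments of inertia $I_i$, and $m_{ii}$ equals $I_i$ plus a constant. By Theorem 6, it suffices to show that the algebra $\mathcal A$ generated locally by $q_1$ has rank $n$ at one point.

The Jacobian of any $n$ iterated $\Gamma$-products is analytic in $(q,I)$. So it is enough to find one value of $I\in(0,\infty)^n$ for which the rank is $n$ somewhere.

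Take $m_{ii}=b_i/\delta$ with $b_i>0$, and multiply $M$ by $\delta$, which does not change the rank. As $\delta\to0$, the inertia tends smoothly to $\operatorname{diag}(b_i)$. Set $\phi_j=q_j-q_1$. A Neumann series gives, with all derivatives,

$$\frac{\Gamma(q_1,q_1)-1/b_1}{\delta^2}\ \longrightarrow\ g=\sum_{j\ge2}c_j\cos^2\phi_j,\qquad c_j=\frac{m_{1j}^2}{b_1^2\,b_j}.$$

For the limiting inertia, define the operator

$$\mathcal Df=\Gamma(g,f)-b_1\,\Gamma(q_1,g)\,\Gamma(q_1,f)=\sum_{j\ge2}b_j^{-1}\,\partial_jg\;\partial_jf .$$

Near $\phi=0$, up to an additive constant,

$$\mathcal D^kg=-\sum_{j\ge2}c_j\,(-4c_j/b_j)^k\,\phi_j^2+O(|\phi|^4).$$

Choose the $b_j$ so that the numbers $c_j/b_j$ are distinct. At $\phi=(t,\dots,t)$, the Jacobian of $(g,\mathcal Dg,\dots,\mathcal D^{n-2}g)$ with respect to $\phi$ is a nonzero multiple of a Vandermonde determinant times $t^{n-1}$, plus $O(t^{n+1})$. So these functions and $q_1$ have independent differentials at some point.

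The same expressions, formed with the inertia at a small $\delta>0$, belong to $\mathcal A$. By continuity, their differentials remain independent at that point. ∎
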